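# The distortion principle and sample premia: identification, sharp error bounds and worst case densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Escobar and Pflug proposed to recover an insurer's distortion density from $m$ premia, each computed from a known sample of $n$ losses. We determine how much such data leave undetermined. Consider nondecreasing densities with a fixed upper bound, and independent samples from one regular loss distribution, for instance a Gamma distribution with shape at least one. The largest $\mathcal L^1$ distance between two densities with the same premia has expected order $1/m+1/n$. The largest difference between their prices for a new loss with values in $[0,1]$ has expected order $m^{-4/3}+1/n$. The same orders hold for different Gamma distributions with shapes in a fixed interval $[1,A]$, provided that $m\ge n^\varepsilon$. No choice of $m$ contracts improves the term $1/m$. We also find the orders for all $\mathcal L^q$ distances, $q<\infty$, and for inexact premia.

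## 1 Introduction

A customer sees the prices of an insurer, but usually not the attitude to risk behind them. If all prices come from one premium principle, one may try to reconstruct this principle and then predict the price of a new contract. This paper is about the limits of such a reconstruction.

**The distortion principle.** Let $h$ be a nondecreasing probability density on $[0,1]$ and $H(u)=\int_0^u h(v)\,dv$. The distortion premium (Denneberg 1990 [6]) of a non-negative loss with distribution $F$ is
$$\pi_h(F)=\int_0^1F^{-1}(v)h(v)\,dv=\int_0^\infty \big(1-H(F(x))\big)\,dx .$$
We fix $B>1$ and denote by $\mathcal H_B$ the set of these densities with $h\le B$.

**The inverse problem.** Escobar and Pflug 2018 [7] observe that the premia of all Bernoulli losses determine $h$. In their Section 5 they turn to finitely many contracts. For $j=1,\dots,m$ they draw a sample from a Gamma distribution $F_j$, with order statistics $X^{(j)}_{[1]}\le\dots\le X^{(j)}_{[n]}$ and empirical distribution $\widehat F_j$. They compute the *sample premia*
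$$\pi_h(\widehat F_j)=\sum_{i=1}^nX^{(j)}_{[i]}\Big(H\big(\tfrac in\big)-H\big(\tfrac{i-1}n\big)\Big)\tag{1}$$
and fit a step function or a spline to them by least squares. Their simulations give good fits, but they state no error bound.

We prove matching upper and lower bounds for this experiment. They hold for $h\in\mathcal H_B$ and regular loss distributions, under an additional condition if these distributions differ (Theorem 1).

The bounds show that the sampling fluctuations themselves carry the information. If all $F_j$ coincide, the true premia $\pi_h(F_j)$ reveal a single number. For $m\le n$, the sample premia instead determine $h$ in $\mathcal L^1$ up to order $1/m$, which no $m$ contracts can improve. The price of a new bounded contract is determined up to order $m^{-4/3}+1/n$, and no better. The lower bound comes from a narrow perturbation of $H$, whose effect on all $m$ premia is cancelled exactly by many wide and very flat perturbations.

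**Related work.** Gzyl and Mayoral 2010 [8] and Bannör and Scherer 2014 [1] calibrate distortions to market prices. Convergence rates for adaptively chosen binary questions are given by Cheng et al. 2023 [4] and, for finite candidate sets, by Liu et al. 2026 [13]. Lim and Zhang 2026 [12] find sharp rates for recovering a probability law from random basket option prices. None of these works gives error bounds for the data (1).

Mathematically, the closest results concern recovery from Gaussian linear measurements in the Euclidean norm, see Hinrichs et al. 2021 [9, 10]. Our measurements are spacings of order statistics. They are dependent, their means dominate their fluctuations, and the relevant errors are not Euclidean. To our knowledge, the orders in Theorem 1 are new.

We write $\|\cdot\|_p$ for the $p$-norm of a random variable or of a function on $[0,1]$, and $|\cdot|_p$ for that of a vector. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Constants $c,C>0$ depend only on $B$, on the exponent $q$, and on the parameters $M,s$ below. Finally, $t(v)=\min\{v,1-v\}$.

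## 2 The identification error

In this section we specify the loss distributions and state the main result.

**Definition 1 (Regular loss distributions).** A distribution $F$ on $(0,\infty)$ is *regular of order* $s\ge1$ *with constant* $M$ if it has a positive, infinitely differentiable density $f\le M$ and, with $Q=F^{-1}$,
$$|(\log f)^{(i)}(x)|\le M\,F(x)^{-i}\qquad(i=1,2),\tag{2}$$
$$|Q^{(i+1)}(v)|\le M\,t(v)^{-5/4-i}\qquad(i=0,\dots,s).\tag{3}$$

**Example.** The Gamma distributions with scale one and shape in $[1,A]$ are regular of every order $s$, with a constant depending only on $A$ and $s$ (see Appendix).

**Definition 2 (Identification errors).** Let $\delta\ge0$. Given the samples, $h_1,h_2\in\mathcal H_B$ are *indistinguishable* if
$$\frac1m\sum_{j=1}^m\big|\pi_{h_1}(\widehat F_j)-\pi_{h_2}(\widehat F_j)\big|\le\delta .$$
With suprema over all indistinguishable pairs, the *density error* and the *price error* are
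$$\Delta_q=\sup\|h_1-h_2\|_q,\qquad \Delta_\pi=\sup\ \sup_{G}|\pi_{h_1}(G)-\pi_{h_2}(G)|,$$
where $G$ ranges over the distributions on $[0,1]$.

The supremum over $G$ equals $\|H_1-H_2\|_\infty$ and is attained at a Bernoulli distribution.

**Theorem 1 (Order of the identification errors).** *Let $m\ge1$, $n\ge2$, $1\le q<\infty$ and*
$$r=\min\{1,\ m^{-2}+\sqrt n\,\delta\}.$$
*Take independent i.i.d. samples of size $n$ from $F_1,\dots,F_m$, all regular of order $s$ with constant $M$. Assume that*

*(a) $F_1=\dots=F_m$, or*

*(b) $r\le n^{-2/s}$.*

*Then*
$$\mathbb E(\Delta_q)\asymp r^{\min\{1/2,\ 2/(3q)\}}+n^{-1/q},\qquad \mathbb E(\Delta_\pi)\asymp r^{2/3}+n^{-1}.$$
*Moreover, there is a non-random $h^*\in\mathcal H_B$, depending on $m,n,\delta$, such that with probability at least $1/2$ both lower bounds are attained by pairs with $h_1=h^*$.*

The upper bounds are proved in Section 4 and the lower bounds in Section 5.

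**Corollary 1 (Exact premia of Gamma samples).** *Let $\delta=0$ and let the $F_j$ be Gamma distributions with arbitrary scales and shapes in $[1,A]$. Assume that the shapes are equal, or that $m\ge n^\varepsilon$ for a fixed $\varepsilon>0$. Then, with constants depending on $A,B,q,\varepsilon$,*
$$\mathbb E(\Delta_q)\asymp m^{-\min\{1,\ 4/(3q)\}}+n^{-1/q},\qquad \mathbb E(\Delta_\pi)\asymp m^{-4/3}+n^{-1}.$$

*Proof.* For $\delta=0$, rescaling a sample does not change the errors. Apply Theorem 1 with $s=\lceil1/\varepsilon\rceil$. ∎

Thus the order $n^{3/4}$ of contracts is necessary and sufficient for a price error of order $1/n$, although (1) has $n-1$ unknowns.

**Remark 1.** Consider the least squares problem $(P_1)$ of [7] with $n$ steps and the additional constraint $\widehat h\le B$. If the premia come from $h\in\mathcal H_B$, the cell averages of $h$ fit them exactly. Hence every minimizer has errors at most $\Delta_q$ and $\Delta_\pi$, taken at $\delta=0$. Conversely, no method can guarantee errors below $\Delta_q/2$ or $\Delta_\pi/2$ for all $h\in\mathcal H_B$ on the given samples. So this estimator is optimal in the worst case, and Theorem 1 gives the order of its error.

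**Remark 2.** In case (a), the errors are bounded away from zero when $\delta\asymp n^{-1/2}$, however large $m$ is. The premia must therefore be known more precisely than their sampling error.

## 3 Fluctuations of the sample premium

We first bound from above and from below how a difference of premia varies with the sample. Let $\mathcal D$ be the set of functions $D=H_2-H_1$ with $h_1,h_2\in\mathcal H_B$. They satisfy $D(0)=D(1)=0$ and $|D'|\le B$, and $D'$ has total variation at most $2B$.

Write $D_k=D(k/n)$ and $S_{jk}=X^{(j)}_{[k+1]}-X^{(j)}_{[k]}$. Summation by parts in (1) gives
$$\pi_{h_1}(\widehat F_j)-\pi_{h_2}(\widehat F_j)=Z_j(D):=\sum_{k=1}^{n-1}D_kS_{jk}.$$
This defines $Z_j$ for every *grid function* $(D_1,\dots,D_{n-1})$. With $t_k=t(k/n)$, put
$$[D]^2=\frac1n\sum_{k=2}^{n-1}D_k^2,\qquad [D]_*^2=\frac1n\sum_{k=1}^{n-1}D_k^2\,t_k^{-8/3},\qquad \mu_{jk}=\frac{Q_j'(k/n)}n .$$
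Notice that $[D]\le[D]_*$ and $\mu_{jk}\ge1/(Mn)$. In this section $n\ge\max\{128,2M\}$ and $\mathcal K=\{16,\dots,n-16\}$.

We use the classical representation of order statistics by exponential variables (compare Chernoff et al. 1967 [5]). Omitting the index $j$, we may assume that
$$X_{[k]}=Q(U_k),\qquad U_k=\frac{E_0+\dots+E_{k-1}}{T},\qquad T=E_0+\dots+E_n,$$
where all $E_k=E_{jk}$ are independent standard exponential variables.

**Proposition 1 (Linearization of the spacings).** *For $k\in\mathcal K$,*
$$\|S_{jk}-\mu_{jk}E_{jk}\|_2\lesssim n^{-3/2}\,t_k^{-7/4}.$$

*Proof.* For some $\xi\in[U_k,U_{k+1}]$,
$$S_k-\mu_kE_k=\big(Q'(\xi)-Q'(\tfrac kn)\big)\frac{E_k}T+Q'(\tfrac kn)\frac{E_k}T\Big(1-\frac Tn\Big).$$
By (3), $|Q'(\xi)-Q'(k/n)|\le M|\xi-k/n|\,\tau^{-9/4}$, where $\tau=\min\{U_k,1-U_{k+1},t_k\}$. The moments of the Beta distribution give
$$\|\xi-\tfrac kn\|_6\lesssim\sqrt{t_k/n},\qquad\|\tau^{-9/4}\|_6\lesssim t_k^{-9/4},\qquad\|E_k/T\|_6\lesssim1/n .$$
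The second estimate uses $\min\{k,n-k\}\ge16>6\cdot\frac94$. Also $\|1-T/n\|_6\lesssim n^{-1/2}$. Hölder's inequality gives the assertion. ∎

**Corollary 2 (The means have low rank).** *If $R_k=0$ for all $k\notin\mathcal K$, then*
$$\|Z_j(R)-\langle\mu_j,R\rangle\|_2\lesssim n^{-1/2}[R]_* .\tag{4}$$
*Under (a) or (b), (4) also holds with $\mu_1,\dots,\mu_m$ replaced by non-random vectors $\tilde\mu_1,\dots,\tilde\mu_m$ which span a space of dimension $L\lesssim\sqrt m\log(2m)$.*

*Proof.* By Proposition 1, the left side of (4) is at most
$$\Big(\sum_k\mu_{jk}^2R_k^2\Big)^{1/2}+Cn^{-3/2}\sum_k|R_k|\,t_k^{-7/4}.$$
For the first term use (3). For the second use the Cauchy–Schwarz inequality and $\frac1n\sum_kt_k^{-5/6}\lesssim1$. This proves (4). The same estimate permits any $\tilde\mu_j$ with $|\tilde\mu_{jk}-\mu_{jk}|\lesssim n^{-3/2}t_k^{-7/4}$.

In case (a) take $\tilde\mu_j=\mu_j$. In case (b), split each interval $[2^{-i-1},2^{-i}]$, $1\le i\le\log_2n$, and its mirror image about $1/2$ into $\lceil n^{1/(2s)}\rceil$ equal parts. On each part replace $Q_j'$ by a Taylor polynomial of degree $s-1$. By (3), the error is $\lesssim n^{-1/2}t^{-5/4}$. These piecewise polynomials lie in one space of dimension $\lesssim n^{1/(2s)}\log n$, and (b) implies $n\le m^s$. ∎

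The next result shows that every direction $D$ is visible in the fluctuations. Its proof adapts the integration by parts behind the Bogoliubov inequality of statistical mechanics (see Mermin and Wagner 1966 [15]).

**Proposition 2 (Premium differences are not concentrated).** *For every grid function $D$ and every $z\in\mathbb R$,*
$$P\big(|Z_j(D)-z|\ge c\,n^{-1/2}[D]\big)\ge c .$$

*Proof.* Omit $j$ and assume $\sigma:=n^{-1/2}[D]>0$. Put $b_k=D_k/(\sqrt n\,[D])$ for $k\ge2$ and $b_1=0$, so that $\sum_k b_k^2=1$. Fix a smooth function $\rho_0$ with values in $[0,1]$, equal to $0$ on $[0,1/2]$ and to $1$ on $[1,\infty)$. Let $\rho(x)=\rho_0(nx)/n$ and $\ell=\log f$.

The vector $(X_{[1]},S_1,\dots,S_{n-1})$ has density $p=n!\prod_if(X_{[i]})$ on $(0,\infty)^n$. Writing $\partial_k=\partial/\partial S_k$, define
$$\mathcal V=\sum_kb_k\rho(S_k)\,\partial_k,\qquad a_i=\mathcal VX_{[i]}=\sum_{k<i}b_k\rho(S_k).$$
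Integration by parts gives
$$\mathbb E(\mathcal V\Phi)=\mathbb E(\Phi\,\Psi),\qquad \Psi=-\sum_kb_k\rho'(S_k)-\sum_{i\ge3}a_i\,\ell'(X_{[i]}).\tag{5}$$
We use (5) for smooth bounded $\Phi$ with bounded derivatives, and for $\Phi=\Psi$. All terms are integrable by (2), since
$$\mathbb E(U_i^{-2})=\frac{n(n-1)}{(i-1)(i-2)}\le\frac{2n^2}{(i-1)^2}\qquad(i\ge3).$$
This integrability and the vanishing of $\rho$ near zero exclude boundary terms.

Taking $\Phi=\Psi$ yields
$$\mathbb E(\Psi^2)=-\mathbb E\sum_kb_k^2\big((\rho\rho'')(S_k)+(\rho\rho')(S_k)\,\partial_k\log p\big)-\mathbb E\sum_{i\ge3}a_i^2\ell''(X_{[i]}).$$
Another integration by parts turns the first term on the right into $\mathbb E\sum_kb_k^2\rho'(S_k)^2\le C$. By (2) and Hardy's inequality, the second term is at most
$$2M\sum_{i\ge3}\Big(\frac1{i-1}\sum_{k<i}|b_k|\Big)^2\le8M .$$
Hence $\|\Psi\|_2\le C$.

Now $\mathcal VZ(D)=\sigma\sum_kb_k^2\rho_0(nS_k)$ takes values in $[0,\sigma]$. Since $S_k\ge(U_{k+1}-U_k)/M$,
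$$P(nS_k\ge1)\ge(1-M/n)^n\ge e^{-2M}=:\gamma .$$
Thus $\mathbb E(\mathcal VZ(D))\ge\gamma\sigma$.

For $\theta>0$ choose a smooth nondecreasing Lipschitz function $\varphi$ with $|\varphi|\le2\theta$ and $\varphi'=1$ on $[-\theta,\theta]$. Then (5) with $\Phi=\varphi(Z(D)-z)$ gives
$$\gamma\sigma\le2\theta\|\Psi\|_2+\sigma\,P(|Z(D)-z|\ge\theta).$$
Take $\theta=c\sigma$ with $c$ small. ∎

## 4 Continuity of the distortion density w.r.t. the sample premia

Proposition 2 concerns one function $D$. To make it uniform over $\mathcal D$, we combine the small ball method of Koltchinskii and Mendelson 2015 [11] with adaptive approximation in the manner of Birman and Solomjak 1967 [2]. The two lemmas are proved in the Appendix.

**Lemma 1.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors in $\mathbb R^d$, let $\nu$ be a seminorm and $\gamma>0$. Suppose that $P(|\langle\xi_i,x\rangle|\ge\nu(x))\ge\gamma$ for all $i$ and $x$. There is an absolute constant $c_0>0$ such that, if $d\le c_0\gamma^2N$, then with probability at least $1-e^{-\gamma^2N/8}$,*
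$$\frac1N\sum_i|\langle\xi_i,x\rangle|\ge\frac\gamma2\,\nu(x)\qquad\text{for all }x .$$

**Lemma 2.** *Let $K\ge1$ and $n\ge128$. There are linear spaces $\mathcal R_l$, $l\ge0$, of grid functions vanishing outside $\mathcal K$, with $\dim\mathcal R_l\le2^l$. There is also a collection of at most $e^{CK}$ linear spaces of grid functions, each of dimension at most $CK$. On the grid, every $D\in\mathcal D$ is a finite sum $D=D^0+\sum_lR^l$, where $D^0$ belongs to a space of the collection, $R^l\in\mathcal R_l$, and*
$$[R^l]_*\lesssim\beta_l:=\min\{K^{-5/2}2^{l/2},\ K^{-5/4}2^{-3l/4}\}.$$

**Proposition 3 (Stability of the inverse problem).** *Under the assumptions of Theorem 1, let $m,n\ge C$. There is a random variable $Y\ge0$ with $\mathbb E(Y)\lesssim m^{-2}$ such that, with probability at least $1-e^{-cm}$,*
$$[D]\lesssim\frac{\sqrt n}m\sum_{j=1}^m|Z_j(D)|+Y\qquad\text{for all }D\in\mathcal D .$$

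*Proof.* By Corollary 2 we can write $\langle\tilde\mu_j,R\rangle=\langle\alpha_j,y(R)\rangle$, with non-random $\alpha_j\in\mathbb R^L$ and a linear map $R\mapsto y(R)$. Take $K=\lfloor c'm\rfloor$ in Lemma 2.

For each space $\mathcal E$ of the collection, consider the independent random linear forms
$$(D^0,y)\mapsto Z_j(D^0)+\langle\alpha_j,y\rangle\qquad\text{on }\mathcal E\times\mathbb R^L .$$
By Proposition 2, they satisfy the hypothesis of Lemma 1 with $\nu(D^0,y)=cn^{-1/2}[D^0]$. If $c'$ is small and $m$ is large, the dimension condition holds and we may take a union bound over the collection. So with probability at least $1-e^{-cm}$,
$$[D^0]\lesssim\frac{\sqrt n}m\sum_j\big|Z_j(D^0)+\langle\tilde\mu_j,R\rangle\big|\tag{6}$$
for all $R$ and all $D^0$ in any of these spaces.

Put $\tilde Z_j(R)=Z_j(R)-\langle\tilde\mu_j,R\rangle$ and
$$Y_l=\sup\Big\{\frac{\sqrt n}m\sum_j|\tilde Z_j(R)|:\ R\in\mathcal R_l,\ [R]_*\le1\Big\}.$$
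Decompose $D=D^0+R$ with $R=\sum_lR^l$. The $j$-th summand in (6) equals $|Z_j(D)-\tilde Z_j(R)|$, and $[R]\lesssim\sum_l\beta_l$. Hence the asserted inequality holds with $Y=\sum_l\beta_l(1+Y_l)$.

It remains to bound $\mathbb E(Y)$. Let $\zeta_j$ be the vector of values of $\sqrt n\,\tilde Z_j$ on a $[\cdot]_*$-orthonormal basis of $\mathcal R_l$. Corollary 2 gives $\mathbb E\langle\zeta_j,x\rangle^2\lesssim|x|_2^2$. With independent random signs $\epsilon_j$, the symmetrization and contraction inequalities [3, Chapter 11] yield
$$\mathbb E(Y_l)\lesssim1+\frac1m\,\mathbb E\Big|\sum_j\epsilon_j\zeta_j\Big|_2\lesssim1+\sqrt{2^l/m}.$$
Splitting the sums at $2^l=K$ gives $\sum_l\beta_l\lesssim K^{-2}$ and $\sum_l\beta_l2^{l/2}\lesssim K^{-3/2}$. Therefore $\mathbb E(Y)\lesssim m^{-2}$. ∎

*Proof of the upper bounds in Theorem 1.* Both errors are at most $B$, so we may assume $m,n\ge C$ and $r<1$. For $D\in\mathcal D$, let $\tilde D$ be the piecewise linear function with value $0$ at $0$ and $1/n$, and value $D_k$ at $k/n$ for $k\ge2$. Its derivative is bounded and has total variation $\lesssim1$. Moreover $\|D'-\tilde D'\|_1\lesssim1/n$. Thus
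$$\|\tilde D\|_2\le[D],\qquad\|D-\tilde D\|_\infty\lesssim n^{-1},\qquad\|D'-\tilde D'\|_q\lesssim n^{-1/q}.$$
Integrating $(\tilde D^3)'=3\tilde D^2\tilde D'$ gives $\|\tilde D\|_\infty\lesssim[D]^{2/3}$.

The Gagliardo–Nirenberg inequality [16] states that $\|u'\|_{4/3}^2\le C\|u\|_2\|u''\|_1$ for smooth $u$ with compact support in $\mathbb R$. Applied to mollifications of $\tilde D$, extended by zero, it gives $\|\tilde D'\|_{4/3}\lesssim[D]^{1/2}$. Using Hölder's inequality for $q\le4/3$ and the boundedness of $\tilde D'$ for $q\ge4/3$, we obtain
$$\|\tilde D'\|_q\lesssim[D]^{\min\{1/2,\ 2/(3q)\}}.$$

On the event of Proposition 3, all indistinguishable pairs satisfy $[D]\lesssim\sqrt n\,\delta+Y$. The right side has expectation $\lesssim r$, so Jensen's inequality gives the stated bounds. The complementary event contributes at most $Be^{-cm}\lesssim r$. ∎

## 5 Worst case distortion densities

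We now construct indistinguishable pairs. Consider a family of continuous piecewise linear functions $D$ with $D(0)=D(1)=0$. We call it *admissible* if there are non-random points $x_i$ and numbers $\Gamma_i$, with $\sum_i\Gamma_i\lesssim1$, such that the slope of each member changes only at the points $x_i$, and by at most $\Gamma_i$ in modulus. A union of boundedly many admissible families is admissible.

**Lemma 3.** *For an admissible family there are $h^*\in\mathcal H_B$ and a constant $c\in(0,1]$ such that $h^*+cD'\in\mathcal H_B$ for every member $D$.*

*Proof.* Let $\phi=\sum_i\Gamma_i\mathbb 1_{[x_i,1]}$ and $h^*=1+c(\phi-\int_0^1\phi)$. Both $h^*$ and $h^*+cD'$ are nondecreasing and have integral one. They differ from $1$ by at most $2c\sum_i\Gamma_i$. Choose $c$ so that this is at most $\min\{1,B-1\}$. ∎

The first bound is a standard dimension argument from the theory of widths (see Pinkus 1985 [17]).

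**Proposition 4 (Lower bound for arbitrary contracts).** *For any loss distributions $G_1,\dots,G_m$ with finite means, there are $h_1,h_2\in\mathcal H_B$ with the same $m$ premia and $\|h_1-h_2\|_1\gtrsim1/m$.*

*Proof.* Divide $[0,1]$ into $2m$ equal intervals and let $T_i$ be the tent with slopes $\pm1$ on the $i$-th one. The functions $D=\frac1m\sum_iy_iT_i$ with $y\in[-1,1]^{2m}$ form an admissible family. The $m$ equations $\int_0^1G_j^{-1}D'\,dv=0$ cut out a nonempty polytope in this cube. At a vertex, at least $m$ coordinates have modulus one, so $\|D'\|_1\ge1/(2m)$. Apply Lemma 3. ∎

The sharper bounds need a local perturbation which has little effect on the mean premium. From now on we work under the assumptions of Theorem 1, with $s=1$ in case (a).

**Lemma 4.** *Let $n\ge128$. Let $x\in[1/4,3/8]$ and $0<w\le\min\{\sqrt r,\,1/(16s+8)\}$ be multiples of $1/n$, and put $T_x(v)=(w-|v-x|)_+$. There is a non-random function*
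$$W_x=T_x+\sum_{i=1}^s\lambda_iT_{x+2iw},\qquad|\lambda_i|\lesssim1,$$
*such that for all $j$*
$$|\langle\mu_j,W_x\rangle|\lesssim n^{-1/2}w^2,\qquad\|Z_j(W_x)\|_2\lesssim n^{-1/2}w^{3/2}.$$

*Proof.* All tents are supported in $[1/8,1/2]$, where $Q_j'\asymp1$ and $|Q_j^{(s+1)}|\lesssim1$.

In case (a), the choice $\lambda_1=-\langle\mu_1,T_x\rangle/\langle\mu_1,T_{x+2w}\rangle$ gives $\langle\mu_j,W_x\rangle=0$. In case (b) take $\lambda_i=(-1)^i\binom si$. Then
$$|\langle\mu_j,W_x\rangle|=\Big|\frac1n\sum_kT_x(\tfrac kn)\sum_{i=0}^s(-1)^i\binom siQ_j'(\tfrac kn+2iw)\Big|\lesssim w^{2+s},$$
and $w^s\le r^{s/2}\le1/n$. The second estimate follows from (4), since $[W_x]_*\lesssim w^{3/2}$. ∎

**Proposition 5 (A perturbation hidden from all sample premia).** *Let $n\ge C$ and let $w$ and $x$ be as in Lemma 4, with $w\le m^{-4/3}$. There is an admissible family which, with probability at least $0.8$, contains a function $D$ satisfying*
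$$Z_1(D)=\dots=Z_m(D)=0,\qquad D=T_x\ \text{ on }[x-w,x+w].$$

*Proof.* Put $N=C_1m$, where $C_1$ is a large integer constant chosen below. Since $w\ge1/n$, we have $m\le n^{3/4}$. Hence $n\ge16N$ for large $n$.

Divide $[1/2,3/4]$ into $N$ equal intervals and let $\Lambda_i$ be the tent of height one on the $i$-th interval. Define $m\times N$ matrices by
$$A_{ji}=Z_j(\Lambda_i),\qquad A^0_{ji}=\sum_k\Lambda_i(\tfrac kn)\,\mu_{jk}E_{jk}.$$
Up to (7), the constants do not depend on $C_1$.

The entries of $A^0$ are independent, and their variances are $\gtrsim1/(nN)$. For $0\ne\lambda\in\mathbb R^m$, the variable $\sum_j\lambda_jA^0_{ji}$ is a linear combination of independent exponential variables. Its density is therefore log-concave, and so is bounded by the reciprocal of its standard deviation [14, Lemma 5.5]. Consequently, its modulus is at least $c|\lambda|_2/\sqrt{nN}$ with probability at least $1/2$.

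Apply Lemma 1 to the columns of $A^0$. For large $C_1$, with probability at least $0.95$,
$$|(A^0)^\top\lambda|_1\ge2c_1\sqrt{N/n}\,|\lambda|_2\qquad\text{for all }\lambda .$$
By Proposition 1, $\|A_{ji}-A^0_{ji}\|_2\lesssim n^{-1/2}/N$. The Frobenius norm thus satisfies $\mathbb E\|A-A^0\|_F^2\lesssim1/(C_1n)$. Also
$$|(A-A^0)^\top\lambda|_1\le\sqrt N\,\|A-A^0\|_F\,|\lambda|_2 .$$
By Markov's inequality we can fix $C_1$ so that, with probability at least $0.9$,
$$|A^\top\lambda|_1\ge c_1\sqrt{N/n}\,|\lambda|_2\qquad\text{for all }\lambda .\tag{7}$$
The left side of (7) is the support function of the convex set $A[-1,1]^N$. This set therefore contains the centred Euclidean ball of radius $c_1\sqrt{N/n}$.

Let $b=(Z_j(W_x))_{j\le m}$. By Lemma 4, $|b|_2\lesssim\sqrt{m/n}\,w^{3/2}$ with probability at least $0.9$. When both events occur, the equation $Ay=b$ has a solution with
$$|y|_\infty\le Cw^{3/2}\le Cm^{-2}.$$
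The function $D=W_x-\sum_iy_i\Lambda_i$ has the two stated properties.

Finally, the family of all such functions with $|y|_\infty\le Cm^{-2}$ is admissible. Indeed, the slope changes of $W_x$ have total size $\lesssim1$, and each of the $N$ wide tents contributes $\lesssim Nm^{-2}$. ∎

*Proof of the lower bounds in Theorem 1.* We exhibit functions $D$ with $\frac1m\sum_j|Z_j(D)|\le\delta$ in five admissible families. Lemma 3, applied to their union, then provides one density $h^*$ for all the bounds.

**The sample size.** The tent with slopes $\pm1$ on $[0,1/n]$ vanishes on the grid. It gives $\Delta_q\gtrsim n^{-1/q}$ and $\Delta_\pi\gtrsim1/n$. This settles the case of bounded $n$. It also covers any construction below whose proposed width is less than $1/n$. Otherwise we round the width down to a multiple of $1/n$, which changes it by a factor of at most two.

**The number of contracts.** Proposition 4 with $G_j=\widehat F_j$ gives $\Delta_q\gtrsim1/m$. Now use Proposition 5 with $w=cm^{-4/3}$. Its function $D$ has $\|D\|_\infty\ge w$ and $\|D'\|_q\ge w^{1/q}$. So with probability at least $0.8$,
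$$\Delta_\pi\gtrsim m^{-4/3},\qquad\Delta_q\gtrsim m^{-4/(3q)}.$$

**The tolerance.** Let $\delta>0$ and $\eta=\min\{1,\sqrt n\,\delta\}$. First take $D=W_x$ with $w=c\eta^{2/3}$. For small $c$, Lemma 4 gives $\mathbb E|Z_j(D)|\le\delta/10$. By Markov's inequality, with probability at least $0.9$,
$$\Delta_\pi\gtrsim\eta^{2/3},\qquad\Delta_q\gtrsim\eta^{2/(3q)}.$$

Next take $w=c\sqrt\eta$ and $D=w\sum_xW_x$, where the sum runs over $\asymp1/w$ grid points of $[1/4,3/8]$ spaced $(2s+2)w$ apart. The slope changes have total size $\lesssim1$. Moreover,
$$[D]_*\lesssim w^2,\qquad|\langle\mu_j,D\rangle|\lesssim n^{-1/2}w^2,\qquad\|D'\|_1\gtrsim w .$$
For small $c$, (4) again gives $\mathbb E|Z_j(D)|\le\delta/10$. Hence $\Delta_q\gtrsim\sqrt\eta$ with probability at least $0.9$.

All these bounds hold together with probability at least $0.6$. Since $r\asymp\max\{m^{-2},\eta\}$, with $\eta=0$ if $\delta=0$, the theorem follows. ∎

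**Remark 3.** The exponent $4/3$ lies between two benchmarks. The exact premia of $m$ fixed Bernoulli losses give only $m$ values of $H$. A tent in the largest gap then leaves a price error $\gtrsim1/m$. On the other hand, the best $m$ linear functionals leave a uniform error of order $m^{-3/2}$ for functions with $\|D''\|_1\le1$ [17, Chapter VII].

## 6 Conclusions

We determined the worst case accuracy of the identification experiment of Escobar and Pflug. For densities in $\mathcal H_B$, exact premia, and regular loss distributions satisfying (a) or (b):

- the density error in $\mathcal L^q$ is of order $1/m+n^{-1/q}$ for $q\le4/3$, and no other $m$ contracts improve the first term;
- for $q>4/3$ it is of order $m^{-4/(3q)}+n^{-1/q}$;
- the price error is of order $m^{-4/3}+1/n$.

These errors measure the set of densities which the data cannot exclude. We have not determined the smallest average error of a point estimator for a density fixed before sampling. Unbounded distortion densities and Gamma shapes below one are also outside our results.

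## Appendix

**Regularity of the Gamma distributions.** Let $f(x)=x^{a-1}e^{-x}/\Gamma(a)$ with $1\le a\le A$. Then $f\le1$ and $F(x)\le\min\{x,1\}$. Since $(\log f)'=(a-1)/x-1$, condition (2) holds.

By induction, $Q^{(i+1)}(v)=f(x)^{-i-1}P_i(1/x)$ at $x=Q(v)$, where $P_i$ is a polynomial of degree at most $i$ whose coefficients are bounded in terms of $A$ and $i$. For $x\le1$ we have $F(x)\le e\,xf(x)$. For $x\ge1$,
$$1-F(x)=f(x)\int_0^\infty(1+u/x)^{a-1}e^{-u}\,du\le C_Af(x).$$
Thus $(1+1/x)/f(x)\le C_A'/t(v)$. This gives $|Q^{(i+1)}|\le C_{A,i}\,t^{-1-i}$, which implies (3).

**Proof of Lemma 1.** The sets $\{u:|\langle u,x\rangle|\ge\nu(x)\}$ are unions of two half-spaces, so they form a class of VC dimension at most $Cd$. Consider the largest deviation, over this class, between the fraction of the $\xi_i$ in a set and the expectation of that fraction.

By the Vapnik–Chervonenkis bound for independent observations [3, Chapter 13], this deviation has expectation at most $C\sqrt{d/N}\le\gamma/4$. By the bounded differences inequality, it exceeds $\gamma/2$ with probability at most $e^{-\gamma^2N/8}$. Outside this event, for every $x$, at least $\gamma N/2$ indices satisfy $|\langle\xi_i,x\rangle|\ge\nu(x)$. ∎

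**Proof of Lemma 2.** Let $\chi(u)=(2u)^9/2$ for $u\le1/2$, and $\chi(1-u)=1-\chi(u)$. The nodes of level $l$ are the points $\chi(i2^{-l})$, $0\le i\le2^l$, rounded to the nearest point of $\mathcal K/n$, with ties rounded down. Consecutive nodes bound $2^l$ cells, some of which may be degenerate. The cells are indexed by a binary tree.

Let $I_lD$ interpolate $D$ linearly between the nodes of level $l$ and equal $D$ outside $[16/n,1-16/n]$. For large $l$ we have $I_lD=D$ on the grid.

On a cell $J$ of level $l$, the difference $I_{l+1}D-I_lD$ is a multiple $D^J$ of a fixed hat function, possibly zero. Let $\mathcal R_l$ be the span of these hat functions. Let $V_J$ be the variation of $D'$ in the interior of $J$. The function $D^J$ vanishes at the ends of $J$, and its slopes are bounded by $V_J$. Therefore
$$[D^J]_*^2\le V_J^2\,\frac1n\sum_{k/n\in\operatorname{int}J}\min\{|J|,t_k\}^2\,t_k^{-8/3}\lesssim V_J^2\,2^{-3l}.\tag{8}$$

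To verify the last step, assume that $J$ has an interior grid point, and let $J^0$ be the cell before rounding. All interior grid points of $J$ lie in $J^0$. Since $2/n\le|J|\le|J^0|+1/n$, we also have $|J|\le2|J^0|$.

- If $J^0$ touches $0$ or $1$, then $t\lesssim2^{-9l}$ on $J^0$. The normalized sum is at most $\frac1n\sum t_k^{-2/3}\lesssim2^{-3l}$.
- Otherwise we may assume by symmetry that $J^0=[\chi(u),\chi(u+2^{-l})]$ with $2^{-l}\le u<1/2$. Then $|J^0|\lesssim u^82^{-l}$, and $t\gtrsim u^9$ on $J^0$. The normalized sum is $\lesssim|J^0|^3u^{-24}\lesssim2^{-3l}$.

Now let $\mathcal T$ be the set of cells, of all levels $l$, with $V_J2^{-3l/2}>K^{-5/2}$. It contains the parent of each of its members. On each level $\sum_JV_J\le2B$, so
$$\#\mathcal T\le\sum_l\min\{2^l,\ 2BK^{5/2}2^{-3l/2}\}\lesssim K .$$
A binary tree has at most $4^p$ subtrees with $p$ vertices containing the root. Hence there are at most $e^{CK}$ possibilities for $\mathcal T$. Given $\mathcal T$, the grid function $D^0=I_0D+\sum_{J\in\mathcal T}D^J$ lies in a fixed space of dimension at most $32+\#\mathcal T$.

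Let $R^l$ be the sum of the remaining $D^J$ of level $l$. They have disjoint supports on the grid. By (8), each has norm $\lesssim K^{-5/2}$, and their norms sum to $\lesssim2^{-3l/2}$. Hence
$$[R^l]_*^2\lesssim\min\{2^lK^{-5},\ K^{-5/2}2^{-3l/2}\}=\beta_l^2 .\qquad∎$$
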